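# A Short Proof of Asymptotic Normality for Bias-Corrected Peaks-Over-Threshold Estimation of the CVaR

Claude

*Autonomous unpublished manuscript*

## Abstract

At extreme levels, the conditional value-at-risk (CVaR) of a heavy-tailed loss is often estimated by the peaks-over-threshold (POT) method. Troop, Godin and Yu proposed a bias-corrected POT estimator and stated a central limit theorem for it. We give a short proof of that theorem. The CVaR is written as one integral of the scale function and expanded at a deterministic level, after which only a Taylor expansion is needed. We also show that two inputs of the original argument are unavailable: its asymptotic independence hypothesis is never satisfied, and its estimator of the second-order function is not consistent. We therefore prove the theorem without either input, using the ordinary central limit theorem for exponential variables. The estimator is asymptotically normal and unbiased, as claimed, but its variance differs from the published one. A corrected confidence interval follows.

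## 1 Introduction

A risk-averse decision maker cares about the size of rare losses, and the *conditional value-at-risk* (CVaR) measures it by the mean loss beyond a high quantile. Few observations lie that far out. The *peaks-over-threshold* (POT) approach therefore fits a *generalized Pareto distribution* (GPD) above a lower threshold and extrapolates. Because the tail is only approximately a GPD, both the fitted parameters and the extrapolation are biased. Troop, Godin and Yu (2021), henceforth TGY, subtract estimates of both biases. Their main result, Theorem 5.1, says that the studentized error of the resulting estimator is asymptotically standard normal. Besides the known limit law of the maximum likelihood estimators (MLEs), their argument rests on two inputs:

(i) asymptotic independence of the parameter estimates and the threshold, which they assume;

(ii) consistency of their estimator of the second-order function, which they claim to prove.

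The goal of this paper is to shorten the proof and then to free it from (i) and (ii), both of which turn out to be false. Our numbering and comments refer to the March 2021 arXiv version of TGY.

**Related work.** The only earlier proof we know is that of TGY. It centres the estimator at a GPD approximation that depends on the random threshold. It then moves the approximation error to a deterministic level, using uniform second-order inequalities and a cancellation among four terms. We centre at a deterministic level from the start, as is customary for high quantiles (de Haan and Ferreira, 2006, Section 4.3). The limit law of the MLEs is due to Smith (1987) and Drees et al. (2004). We borrow the latter's way of factoring the likelihood equations, and their Remark 2.3 already explains heuristically how the threshold contributes to the variance of the scale estimator. Comparing excesses with an ideal i.i.d. sample relies on the representation of Rényi (1953). Bobbia et al. (2019) develop this comparison as a substitute for tail empirical processes, and our Lemma A.2 is in their spirit. That an estimated bias correction can change the asymptotic variance is known for other estimators; see Peng (1998), de Haan et al. (2016) and, for GPD likelihood estimators and expected shortfall, Martins-Filho et al. (2016).

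**Major contributions.** First, we derive the theorem of TGY from the same inputs in about a page (Appendices A.1 and A.2), replacing their Appendices A.1–A.4. The proof needs no random centring, no uniform second-order inequality and no division into cases. Second, with one further lemma, we disprove (i) and (ii) and obtain the limit law without them (Theorem 6.2). No result of TGY is used.

Section 2 fixes the setting and lists the classical results we use. Section 3 expands the CVaR, and Section 4 deduces the theorem of TGY. Sections 5 and 6 remove inputs (i) and (ii). Section 7 compares the variances, and Section 8 concludes. The proofs are in Appendix A.

## 2 Preliminaries

Let $X_1,\dots,X_n$ be i.i.d. with continuous cdf $F$ and order statistics $X_{(1,n)}\le\dots\le X_{(n,n)}$. Let $U$ be the inverse of $1/(1-F)$, assumed twice differentiable.

**Definition 2.1 (CVaR).** For $\alpha\in(0,1)$,
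$$c_\alpha=\frac1{1-\alpha}\int_\alpha^1U\Big(\frac1{1-\gamma}\Big)\,d\gamma .$$

**Definition 2.2 (Auxiliary functions).** With $\xi$ the extreme value index of $F$,
$$a(x)=xU'(x),\qquad A(x)=\frac{xU''(x)}{U'(x)}-\xi+1 .$$

The next two assumptions are those of TGY, and they hold throughout.

**Assumption 2.1.** $F$ is in the maximum domain of attraction with index $\xi\in(0,1)$. The function $A$ tends to $0$ and is eventually of constant sign, and $|A|$ is regularly varying with index $\rho\le0$.

**Assumption 2.2.** We have $k=k_n\to\infty$, $t:=n/k\to\infty$ and $\sqrt k\,A(t)\to\lambda\in\mathbb R$. The level is $\alpha=1-1/(\beta t)$ for a fixed $\beta>1$. An estimator $\hat\rho_n\overset{p}{\to}\rho$ is given.

We use two standard facts on regular variation (de Haan and Ferreira, 2006, Appendix B.1). The convergence $A(xy)/A(x)\to y^\rho$ is locally uniform in $y>0$. *Potter's bound* says that for each $\varepsilon>0$ and all large $x$, we have $|A(xe^v)|\le2|A(x)|e^{\varepsilon v}$ for every $v\ge0$.

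The threshold is $u=X_{(n-k,n)}=U(\tau)$, where $\tau=1/(1-F(u))$. The variables $-\log(1-F(X_i))$ are standard exponential. By lack of memory (Rényi, 1953), the $k$ excesses over $u$ can be written as
$$Y_i=U(\tau e^{E_i})-U(\tau),$$
with $E_1,\dots,E_k$ i.i.d. standard exponential and independent of $\tau$. The asymptotic normality of intermediate order statistics (de Haan and Ferreira, 2006, Section 2.2) gives
$$Z_n:=\sqrt k\,\log(\tau/t)\overset{d}{\to}N(0,1).$$

The MLEs $(\tilde\xi_n,\tilde\sigma_n)$ of the GPD parameters solve
$$\frac1k\sum_{i=1}^k\log\Big(1+\frac{\tilde\xi_nY_i}{\tilde\sigma_n}\Big)=\tilde\xi_n,\qquad \frac1k\sum_{i=1}^k\frac{Y_i}{\tilde\sigma_n+\tilde\xi_nY_i}=\frac1{1+\tilde\xi_n}.\tag{1}$$
By the MLEs we mean the solutions in the following theorem, which TGY also quote.

**Theorem 2.1 (Drees et al., 2004; de Haan and Ferreira, 2006, Theorem 3.4.2).** *Equations (1) have a sequence of solutions such that*
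$$S_n:=\sqrt k\,\big(\tilde\xi_n-\xi,\ \tilde\sigma_n/a(t)-1\big)^\top-\lambda b\overset{d}{\to}N(0,\Sigma),$$
*where*
$$b=b(\xi,\rho)=\frac{(1+\xi,\,-\rho)^\top}{(1-\rho)(1+\xi-\rho)},\qquad \Sigma=\begin{pmatrix}(1+\xi)^2&-(1+\xi)\\-(1+\xi)&1+(1+\xi)^2\end{pmatrix}.\tag{2}$$

## 3 GPD Approximation Error

In this section we compare $c_\alpha$ with its GPD approximation at the deterministic threshold $U(t)$. Put $w(s)=\min(1,\beta e^{-s})$ and $j_r(s)=\int_0^se^{rv}dv$. For $x<1$ and $x+r<1$, define the smooth functions
$$d(x)=\int_0^\infty w(s)e^{xs}\,ds,\qquad K(x,r)=-\int_0^\infty w(s)e^{xs}j_r(s)\,ds.\tag{3}$$
Explicitly,
$$d(x)=\frac1{1-x}\Big(1+\frac{\beta^x-1}{x}\Big),\qquad K(x,r)=\frac{d(x)-d(x+r)}{r},$$
read by continuity at $x=0$ and $r=0$. We abbreviate $K=K(\xi,\rho)$.

**Theorem 3.1.** *As $n\to\infty$,*
$$c_\alpha=U(t)+a(t)\big[d(\xi)-A(t)(K+o(1))\big].\tag{4}$$

**Remark 3.1.** $K$ is the integral that defines $K_{\xi,\rho}(\beta)$ in Appendix A.1 of TGY. Their closed forms for the two boundary cases contain sign slips. The last term should be $-(1+\xi)/\xi$ when $\xi+\rho=0$, and $-1/\xi^2$ when $\rho=0$.

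## 4 Unbiased POT Estimator

Let $\hat A_n$ be any estimator of $A(t)$. The particular choice made by TGY is the subject of Section 6.

**Definition 4.1 (Unbiased POT estimator of TGY).** With $(\hat b_1,\hat b_2)^\top=b(\tilde\xi_n,\hat\rho_n)$, set
$$\hat\xi_n=\tilde\xi_n-\hat A_n\hat b_1,\qquad \hat\sigma_n=\tilde\sigma_n(1-\hat A_n\hat b_2),$$
$$\hat c_n=u+\hat\sigma_n\big[d(\hat\xi_n)-\hat A_nK(\hat\xi_n,\hat\rho_n)\big].\tag{5}$$

Formula (5) is formula (4) with each unknown replaced by an estimate, so we can subtract term by term. Write
$$T_n=\sqrt k\,\big(\hat\xi_n-\xi,\ \hat\sigma_n/a(t)-1\big)^\top,\qquad D_n=\sqrt k\,\hat A_n-\lambda,\qquad g=\big(d'(\xi),\,d(\xi)\big)^\top .$$

**Theorem 4.1.** *If $D_n=O_p(1)$, then $T_n=S_n-bD_n+o_p(1)$ and*
$$\frac{\sqrt k\,(\hat c_n-c_\alpha)}{\hat\sigma_n}=Z_n+g^\top T_n-KD_n+o_p(1).\tag{6}$$

In this notation, the two inputs of TGY are as follows.

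- **(I)** $(T_n,Z_n)$ converges in distribution to a pair $(T,Z)$ with $T$ and $Z$ independent.
- **(C)** $\hat A_n/A(t)\overset{p}{\to}1$.

Condition (I) is their independence hypothesis in the form in which their proof uses it. They state it with $\sqrt k((\tau/t)^\xi-1)$, which equals $\xi Z_n+o_p(1)$. Their theorem can now be read off from (6).

**Theorem 4.2 (TGY, Theorem 5.1).** *Let $V=g^\top\Sigma g+1$ and $\hat V_n\overset{p}{\to}V$. Under (I) and (C),*
$$\frac{\sqrt k\,(\hat c_n-c_\alpha)}{\hat\sigma_n\sqrt{\hat V_n}}\overset{d}{\to}N(0,1).\tag{7}$$

**Remark 4.1.** TGY list only (I) as a hypothesis, because they regard (C) as proved. The implication from (I) alone to (7) is also true, for every $\hat A_n$, but only because (I) is never met (Corollary 5.1). For the theorem to have content, (I) has to be removed. We do this next, and (6) remains the only expansion of the estimator that we need.

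## 5 Dependence on the Threshold

For a function $f$ on $[0,\infty)$, write
$$\mathbb Ef=\int_0^\infty f(s)e^{-s}ds,\qquad \mathbb G_kf=\frac1{\sqrt k}\sum_{i=1}^k\big(f(E_i)-\mathbb Ef\big).$$
Put $p=1+\xi$, $q=1+2\xi$, $\iota(s)=s$ and $\phi(s)=(1-e^{-\xi s})/\xi$. Define $\ell=(\ell_1,\ell_2)^\top$ by the nonsingular system
$$\ell_1+\ell_2=p\,\iota,\qquad \ell_1+p\,\ell_2=p^2q\,\phi .\tag{8}$$

**Theorem 5.1.** *We have $S_n=\mathbb G_k\ell+(0,\xi)^\top Z_n+o_p(1)$.*

The first term is independent of $Z_n$. Hence $(S_n,Z_n)$ has a centred normal limit $(S,Z)$ with $\operatorname{Cov}(S,Z)=(0,\xi)^\top$: a higher threshold produces a larger fitted scale. The bias correction cannot remove this dependence.

**Corollary 5.1.** *Condition (I) fails for every choice of $\hat A_n$.*

## 6 Estimation of Second-order Parameters

### 6.1 Estimation of $A(n/k)$

With $M_j=k^{-1}\sum_{i=1}^k\log^j(1+Y_i/u)$, the estimator of TGY is
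$$\hat A_n=\frac{(\tilde\xi_n+\hat\rho_n)(1-\hat\rho_n)^2\,(M_2-2M_1^2)}{2\tilde\xi_n\hat\rho_nM_1}.\tag{9}$$
Their derivation (TGY, Appendix A.5) divides by $\rho$ and by $\xi+\rho$. It also uses the relation $A=(\xi+\rho)A_0/\xi$, where $A_0$ is the second-order function of the ratio $U(xy)/U(x)$. We record these requirements explicitly. They are used only for the estimator (9), and Remark A.1 shows that the relation cannot simply be dropped.

**Assumption 6.1.** We have $\rho<0$, $\xi+\rho\ne0$ and
$$\frac{a(x)}{\xi U(x)}-1\sim\frac{A(x)}{\xi+\rho}\qquad(x\to\infty).$$

**Theorem 6.1.** *Let $L(s)=s^2/2-2s+1$ and $\kappa=(\xi+\rho)(1-\rho)^2/\rho$. Under Assumption 6.1, the estimator (9) satisfies*
$$D_n=\kappa\,\mathbb G_kL+o_p(1)\overset{d}{\to}N(0,\kappa^2).$$

**Remark 6.1.** Condition (C) would force $D_n\overset{p}{\to}0$, so it fails for (9). The argument of TGY neglects the sampling error of $M_2-2M_1^2$. That error has order $k^{-1/2}$, which is not small compared with $A(t)$ when $\lambda$ is finite.

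### 6.2 The Limit Law without Independence

We can now state the theorem with neither (I) nor (C) as a requirement.

**Theorem 6.2.** *Suppose that one of the following holds.*

*(a) $D_n\overset{p}{\to}0$, as is the case under (C). Put $h=0$.*

*(b) $\hat A_n$ is given by (9) and Assumption 6.1 holds. Put $h=\kappa\,(g^\top b+K)$.*

*Let*
$$W=V+2\xi\,d(\xi)+h^2-2h\,\frac{1+2\xi}{1+\xi}\,\big(d'(\xi)-d(\xi)\big),\tag{10}$$
*and let $\hat W_n$ be $W$ evaluated at $(\hat\xi_n,\hat\rho_n)$. Then $W>0$ and*
$$\frac{\sqrt k\,(\hat c_n-c_\alpha)}{\hat\sigma_n\sqrt{\hat W_n}}\overset{d}{\to}N(0,1).$$

**Corollary 6.1.** *Let $z_{\delta/2}$ be the upper $\delta/2$ quantile of $N(0,1)$. In either case, the interval with endpoints $\hat c_n\pm z_{\delta/2}\,\hat\sigma_n(\hat W_n/k)^{1/2}$ contains $c_\alpha$ with probability tending to $1-\delta$.*

## 7 Comparison of Asymptotic Variance

Consider the Fréchet distribution $F(x)=\exp(-x^{-2})$. Here $\xi=1/2$, $\rho=-1$, $A(x)\sim-1/(4x)$ and $a(x)/(\xi U(x))-1\sim1/(2x)$. Thus Assumption 6.1 holds, with $\kappa=2$. Formula (10) gives the following rounded values.

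| $\beta$ | $V$ | $W$, case (a) | $W$, case (b) |
|---|---|---|---|
| 4 | 359 | 365 | 318 |
| 16 | 3869 | 3883 | 3070 |
| 100 | 62937 | 62975 | 43722 |

By Theorem 6.2, the left side of (7) converges to $N(0,W/V)$. So a weaker reading of the independence hypothesis, one that this example satisfies, would make (7) false. The effect of the threshold is small here. The noise in (9) matters more, and it lowers the variance, so the interval of TGY is asymptotically conservative in these instances of case (b).

## 8 Conclusion

Once the CVaR is expanded at the deterministic level $n/k$, it has the same form as its bias-corrected estimator, and the limit theorem follows by subtraction. Expressing the remaining errors as averages of exponential variables removes the independence hypothesis and gives the correct variance. Like the theory of TGY, these results concern deterministic $k$ and do not cover data-driven threshold selection.

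## A Proofs

### A.1 Proof of Theorem 3.1

Definition 2.2 says that $\frac{d}{ds}\log a(xe^s)=\xi+A(xe^s)$. Integrating gives, for large $x$, the Karamata representation
$$\frac{a(xe^s)}{a(x)}=e^{\xi s+J_x(s)}=e^{\xi s}\big(1+A(x)\Delta_x(s)\big),\tag{11}$$
where $J_x(s)=\int_0^sA(xe^v)\,dv$ and $\Delta_x=(e^{J_x}-1)/A(x)$.

**Lemma A.1.** *For each $s\ge0$, $\Delta_x(s)\to j_\rho(s)$ as $x\to\infty$. For each $\varepsilon>0$ and all large $x$, $|\Delta_x(s)|\le2se^{2\varepsilon s}$ for every $s\geq 0$.*

*Proof.* Locally uniform convergence gives $J_x(s)/A(x)\to j_\rho(s)$. Since $J_x(s)\to0$, the first claim follows. For large $x$ we have $|J_x(s)|\le\varepsilon s$ because $A\to0$, and $|J_x(s)|\le2|A(x)|se^{\varepsilon s}$ by Potter's bound. Now use $|e^J-1|\le|J|e^{|J|}$. ∎

**Proof of Theorem 3.1.** Let $E$ be standard exponential. By Definition 2.1, $c_\alpha$ is the mean of
$$U(t\beta e^E)=U(t)+\int_0^{\log\beta+E}a(te^s)\,ds .$$
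Since $\mathbb P(\log\beta+E>s)=w(s)$, Tonelli's theorem and (11) give
$$\frac{c_\alpha-U(t)}{a(t)}=\int_0^\infty w(s)\frac{a(te^s)}{a(t)}\,ds=d(\xi)+A(t)\int_0^\infty w(s)e^{\xi s}\Delta_t(s)\,ds .$$
The last integral tends to $-K$ by dominated convergence, using Lemma A.1 with $2\varepsilon<1-\xi$. ∎

### A.2 Proofs of Theorems 4.1 and 4.2

We first expand the threshold. Uniformly in $|s|\le1$ we have $J_t(s)=o(1)\,s$. Since $\tau=te^{Z_n/\sqrt k}$, (11) yields
$$\sqrt k\,\frac{u-U(t)}{a(t)}=\sqrt k\int_0^{Z_n/\sqrt k}e^{\xi s+J_t(s)}ds=Z_n+o_p(1),\qquad \sqrt k\Big(\frac{a(\tau)}{a(t)}-1\Big)=\xi Z_n+o_p(1).\tag{12}$$

**Proof of Theorem 4.1.** For any $\hat A_n$, Definition 4.1 gives the identity
$$T_n=S_n+\lambda b-(\lambda+D_n)\,b_n^*,\qquad b_n^*=\big(\hat b_1,\ \hat b_2\tilde\sigma_n/a(t)\big)^\top\overset{p}{\to}b.\tag{13}$$
If $D_n=O_p(1)$, it follows that $T_n=S_n-bD_n+o_p(1)=O_p(1)$. Subtracting (4) from (5),
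$$\frac{\hat c_n-c_\alpha}{a(t)}=\frac{u-U(t)}{a(t)}+\Big[\frac{\hat\sigma_n}{a(t)}d(\hat\xi_n)-d(\xi)\Big]-\Big[\frac{\hat\sigma_n}{a(t)}\hat A_nK(\hat\xi_n,\hat\rho_n)-A(t)(K+o(1))\Big].$$
Multiply by $\sqrt k$. Up to $o_p(1)$, the first term becomes $Z_n$ by (12), the first bracket becomes $g^\top T_n$ by Taylor's formula, and the second bracket becomes $KD_n$ by continuity of $K(\cdot,\cdot)$. Finally, $\hat\sigma_n/a(t)\overset{p}{\to}1$. ∎

**Proof of Theorem 4.2.** Under (C), $D_n\overset{p}{\to}0$, so $T_n\overset{d}{\to}N(0,\Sigma)$. Under (I), the right side of (6) then tends to $N(0,1+g^\top\Sigma g)$. Slutsky's lemma gives (7). ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.1

One lemma will handle both the likelihood equations and the moments $M_j$. Put
$$\psi(s)=\int_0^se^{-\xi(s-r)}j_\rho(r)\,dr ,$$
so that $0\le\psi(s)\le s/\xi$. Both $\phi$ and $\psi$ are convolutions of exponential functions. Hence, for $z>0$,
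$$\int_0^\infty e^{-zs}\phi(s)\,ds=\frac1{z(z+\xi)},\qquad\int_0^\infty e^{-zs}\psi(s)\,ds=\frac1{z(z+\xi)(z-\rho)}.\tag{14}$$

**Lemma A.2.** *Let $\eta_n=O_p(k^{-1/2})$ be any random sequence, and put*
$$R_i=\frac1\xi\log\Big(1+(1+\eta_n)\frac{\xi Y_i}{a(\tau)}\Big).$$
*If $f$ has a bounded second derivative on $[0,\infty)$, then*
$$\frac1{\sqrt k}\sum_{i=1}^k\big(f(R_i)-\mathbb Ef\big)=\mathbb G_kf+\lambda\,\mathbb E[f'\psi]+\sqrt k\,\eta_n\,\mathbb E[f'\phi]+o_p(1).$$

*Proof.* We work on the event, of probability tending to one, that $\eta_n>-1$ and $\tau$ is large. Define $\psi_x$ like $\psi$, with $\Delta_x$ in place of $j_\rho$. Integrating (11) over $[0,E_i]$ gives
$$Y_i/a(\tau)=e^{\xi E_i}\big(\phi(E_i)+A(\tau)\psi_\tau(E_i)\big).$$
Since $e^{-\xi s}+\xi\phi(s)=1$, we obtain the exact formula
$$R_i-E_i=\xi^{-1}\log(1+\xi\delta_i),\qquad \delta_i=\eta_n\phi(E_i)+(1+\eta_n)A(\tau)\psi_\tau(E_i).$$

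Let $\delta_i^0=\eta_n\phi(E_i)+A(t)\psi(E_i)$, and let $\|\cdot\|$ be the Euclidean norm on $\mathbb R^k$. Then $\|\delta^0\|=O_p(1)$ and $\max_i|\delta^0_i|=O_p(k^{-1/2}\log k)$.

By Lemma A.1 with $\varepsilon<1/4$ and dominated convergence, $\mathbb E(\psi_x-\psi)^2\to0$ as $x\to\infty$. Markov's inequality, applied conditionally on $\tau$, gives $k^{-1}\sum_i(\psi_\tau-\psi)^2(E_i)\overset{p}{\to}0$. Since also $(1+\eta_n)A(\tau)/A(t)\overset{p}{\to}1$ and $A(t)=O(k^{-1/2})$, we get $\|\delta-\delta^0\|=o_p(1)$.

In particular $\max_i|\delta_i|=o_p(1)$, so $R_i-E_i=\delta_i(1+o_p(1))$ uniformly in $i$. Therefore
$$\|R-E-\delta^0\|=o_p(1),\qquad\|R-E\|=O_p(1).$$
By Taylor's formula and the Cauchy–Schwarz inequality,
$$\Big|\sum_{i=1}^k\big(f(R_i)-f(E_i)-f'(E_i)\delta_i^0\big)\Big|\le\|f'(E)\|\,\|R-E-\delta^0\|+\sup|f''|\,\|R-E\|^2=o_p(\sqrt k).$$
Divide by $\sqrt k$ and apply the law of large numbers to $f'\phi$ and $f'\psi$. ∎

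**Proof of Theorem 5.1.** Let $x_n=\sqrt k(\tilde\xi_n-\xi)$ and $y_n=\sqrt k(\tilde\sigma_n/a(\tau)-1)$. Both are $O_p(1)$ by Theorem 2.1 and (12). Choose $1+\eta_n=\tilde\xi_na(\tau)/(\xi\tilde\sigma_n)$, so that $\sqrt k\,\eta_n=x_n/\xi-y_n+o_p(1)$. Equations (1) become
$$\frac1k\sum_{i=1}^kR_i=\frac{\tilde\xi_n}{\xi},\qquad\frac1k\sum_{i=1}^k\phi(R_i)=\frac{\tilde\xi_n}{\xi(1+\tilde\xi_n)} .$$
Apply Lemma A.2 with $f=\iota$ and $f=\phi$, evaluating the expectations by (14) at $z=1$ and $z=p$. Up to $o_p(1)$,
$$\frac{x_n}\xi=\mathbb G_k\iota+\frac1p\Big(\frac\lambda{1-\rho}+\frac{x_n}\xi-y_n\Big),\qquad \frac{x_n}{\xi p^2}=\mathbb G_k\phi+\frac1{pq}\Big(\frac\lambda{p-\rho}+\frac{x_n}\xi-y_n\Big).$$
Multiply these by $p$ and $p^2q$ respectively, and use $p-1=q-p=\xi$. Again up to $o_p(1)$,
$$x_n+y_n=p\,\mathbb G_k\iota+\frac\lambda{1-\rho},\qquad x_n+p\,y_n=p^2q\,\mathbb G_k\phi+\frac{\lambda p}{p-\rho}.$$
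By (2), $b_1+b_2=1/(1-\rho)$ and $b_1+pb_2=p/(p-\rho)$. Comparing with (8) gives $(x_n,y_n)^\top=\mathbb G_k\ell+\lambda b+o_p(1)$. Finally, (12) gives $\sqrt k(\tilde\sigma_n/a(t)-1)=y_n+\xi Z_n+o_p(1)$. ∎

**Proof of Corollary 5.1.** Suppose (I) holds. Then $T_n=O_p(1)$. As $b_1\neq0$, the first coordinate of (13) gives $D_n=O_p(1)$. The vector $v=(\rho,1+\xi)^\top$ is orthogonal to $b$, so $v^\top T_n=v^\top S_n+o_p(1)$ by Theorem 4.1. Theorem 5.1 now gives $\operatorname{Cov}(v^\top T,Z)=\xi(1+\xi)>0$, contradicting (I). ∎

### A.4 Proofs of Theorems 6.1 and 6.2

**Proof of Theorem 6.1.** This time choose $1+\eta_n=a(\tau)/(\xi U(\tau))$. Then $\xi R_i=\log(1+Y_i/u)$, and Assumption 6.1 gives $\sqrt k\,\eta_n\overset{p}{\to}\lambda/(\xi+\rho)$. Put $m_j=M_j/\xi^j=k^{-1}\sum_iR_i^j$. Lemma A.2 gives $m_1=1+O_p(k^{-1/2})$, and hence
$$\hat A_n=(\kappa+o_p(1))\Big(\frac{m_2}2-m_1^2\Big),\qquad\frac{m_2}2-m_1^2=\frac1k\sum_{i=1}^kL(R_i)-(m_1-1)^2 .$$
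Comparing Laplace transforms through (14) shows that $(\xi+\rho)\psi+\phi=j_\rho$. Moreover $\mathbb EL=0$, $\mathbb EL^2=1$ and
$$\mathbb E[L'j_\rho]=\int_0^\infty e^{\rho v}(v-1)e^{-v}\,dv=\frac\rho{(1-\rho)^2}.$$
Lemma A.2 with $f=L$ therefore gives
$$\frac1{\sqrt k}\sum_{i=1}^kL(R_i)=\mathbb G_kL+\frac{\lambda}{\xi+\rho}\,\mathbb E[L'j_\rho]+o_p(1)=\mathbb G_kL+\frac\lambda\kappa+o_p(1).$$
Thus $\sqrt k\,\hat A_n=\lambda+\kappa\,\mathbb G_kL+o_p(1)$. ∎

**Proof of Theorem 6.2.** In both cases, Theorem 4.1 (with Theorem 6.1 in case (b)) gives
$$\frac{\sqrt k\,(\hat c_n-c_\alpha)}{\hat\sigma_n}=Z_n+g^\top S_n-h\,\mathbb G_kL+o_p(1).$$
By Theorem 5.1, the right side equals
$$\big(1+\xi d(\xi)\big)Z_n+\mathbb G_k\big(g^\top\ell-hL\big)+o_p(1).$$
The two leading terms are independent, so by the central limit theorem the limit is centred normal with positive variance.

It remains to compute that variance. We have $\operatorname{Var}(Z+g^\top S)=V+2\xi d(\xi)$. Direct integration gives $\mathbb E[L\iota]=0$ and $\mathbb E[L\phi]=-\xi/p^3$, so (8) yields $\mathbb E[L\ell]=(q/p)(1,-1)^\top$. The variance is therefore
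$$V+2\xi d(\xi)+h^2-2h\,g^\top\mathbb E[L\ell]=W.$$
Since $W$ is continuous in $(\xi,\rho)$, we have $\hat W_n\overset{p}{\to}W$. Slutsky's lemma proves the theorem, and Corollary 6.1 follows at once. ∎

**Remark A.1.** Shift the Fréchet distribution of Section 7 by a constant $c\ne0$, and take $k\sim\sqrt n$. The functions $a$ and $A$ are unchanged and $\lambda=0$, but now $a(x)/(\xi U(x))-1\sim-cx^{-1/2}$. In the proof of Theorem 6.1 we then have $\sqrt k\,\eta_n\overset{p}{\to}-c$, so the limit of $D_n$ has mean $-c\kappa\,\mathbb E[L'\phi]=4c/9$. By Theorem 4.1, the estimator built from (9) is asymptotically biased whenever $g^\top b+K\ne0$, as happens at $\beta=100$. So the last condition of Assumption 6.1 cannot be omitted from case (b).
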